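# Accelerated Proximal Gradient Methods without a Monitor: A Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated proximal gradient (APG) methods of Li and Lin compare objective values. This keeps them safe on nonconvex problems while retaining the $O(1/N^2)$ rate on convex ones. We determine what these values are worth. Consider methods that make $N$ gradient and proximal calls and never evaluate the objective. Require that on every coercive composite problem they at most double the optimality gap, with probability at least $1-\delta$, where $0\le\delta\le 1/3$. Their best worst-case expected error on convex problems is then
$$\Theta\left(LR^2\min\{N,\log(1/\delta)\}/N^2\right),$$
where $L$ is the smoothness constant and $R$ bounds the initial distance to a minimizer. The lower bound covers all adaptive and randomized methods. It is attained by an APG method with random coefficients and no tests, which allows the nonsmooth term to be nonconvex. The iterates of this method are almost surely bounded, with only critical accumulation points. The constants are large.

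---

Our subject is the composite problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{1}$$
where $f$ is smooth, $g$ may be nonsmooth, and neither has to be convex.

The monotone APG of Li and Lin [1] computes an accelerated step and an ordinary proximal gradient step, called the monitor, and keeps the one with the smaller value of $F$. This gives $F(x_k)\le F(x_0)$, bounded iterates and critical accumulation points. It also preserves the $O(1/k^2)$ rate when $f$ and $g$ are convex. Their nonmonotone APG may skip the second step, but it still evaluates $F$ in every iteration.

We ask how much survives when $F$ is never evaluated. Section 2 shows that acceleration is then incompatible with sure descent, and bounds the probability of failure from below. Section 3 constructs a method without a monitor. Section 4 shows that the two results match.

## 1 Preliminaries

### 1.1 Basic Assumptions

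Problem (1) with starting point $x_0$ is called *admissible* if $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, $F$ is coercive, and $x_0\in\operatorname{dom}g$. An admissible problem is called *convex* if both $f$ and $g$ are convex. We write
$$F^*=\min F,\qquad \Delta=F(x_0)-F^*.$$

### 1.2 Subdifferentials and Proximal Mapping

Let $\partial$ denote the limiting subdifferential. A point $x$ is critical if $0\in\partial F(x)$.

**Proposition 1** [2] *We have $\partial F=\nabla f+\partial g$. If $x_j\to x$, $F(x_j)\to F(x)$, $\zeta_j\in\partial F(x_j)$ and $\zeta_j\to\zeta$, then $\zeta\in\partial F(x)$.*

For $0<\alpha<1/L$ let
$$\operatorname{prox}_{\alpha g}(c)=\operatorname*{argmin}_z\ g(z)+\frac1{2\alpha}\|z-c\|^2 .$$
Since $g\ge F^*-f$, this mapping has nonempty values and a closed graph, and it is bounded on bounded sets [2, Theorem 1.25]. We fix any Borel selection. If $z=\operatorname{prox}_{\alpha g}(c)$ and $\xi=(c-z)/\alpha$, then
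$$g(v)\ge g(z)+\langle\xi,v-z\rangle-\frac1{2\alpha}\|v-z\|^2\quad\text{for all }v.\tag{2}$$
In particular $\xi\in\partial g(z)$.

### 1.3 Value-Free Methods

**Definition 1** A *value-free method* with budget $N$ is given $x_0$, $L$, a number $R>0$ and a random seed. It makes at most $N$ calls to $\nabla f$ or to proximal mappings of $g$, and returns a point $\hat x$. The calls and the output are arbitrary measurable functions of these data and of the earlier answers.

**Definition 2** Let $K\ge1$. A method is *$(K,\delta)$-safe* if on every admissible problem
$$\mathbb P\big(F(\hat x)-F^*>K\Delta\big)\le\delta .$$
Its *convex error* is the supremum of $\mathbb E F(\hat x)-F^*$ over the convex problems that have a minimizer within distance $R$ of $x_0$.

The monotone APG is $(1,0)$-safe with convex error $O(LR^2/N^2)$, but it is not value-free.

### 1.4 Ville's Inequality

**Proposition 2** *If $X_k$ is a nonnegative supermartingale and $c>0$, then $\mathbb P(\sup_kX_k\ge c)\le \mathbb EX_0/c$. In particular $\sup_k X_k<\infty$ almost surely.*

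## 2 Lower Bounds

By translation and scaling we take $x_0=0$ and $L=R=1$. All examples have $n=1$ and $g=0$, so proximal calls give no information. For $0<\gamma\le1/2$ let
$$H(x)=\begin{cases}(x-1)^2/2,&|x-1|\le\gamma,\\ \gamma|x-1|-\gamma^2/2,&\text{otherwise.}\end{cases}$$
This function is convex with minimum $H(1)=0$, and $H\ge\gamma/4$ on $(-\infty,1/2]$. So for any method run on $H$,
$$\mathbb EH(\hat x)<\gamma/8\quad\Longrightarrow\quad\mathbb P(\hat x>1/2)>1/2.\tag{3}$$

For a finite family $S$ of disjoint open intervals in $(0,1/2)$, define
$$H_S(x)=H(x)+\sum_{I\in S}\int_{-\infty}^x\operatorname{dist}(v,\mathbb R\setminus I)\,dv .$$
Since $H'$ is constant on $[0,1/2]$, the derivative $H_S'$ is 1-Lipschitz. It equals $H'$ outside the intervals of $S$. The function $H_S$ is nonnegative, coercive and piecewise quadratic, so it also has the Kurdyka–Łojasiewicz (KL) property. Moreover,
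$$H_S(0)<\gamma,\qquad H_S(x)\ge\frac14\sum_{I\in S}|I|^2\quad\text{for }x\ge1/2.\tag{4}$$

**Theorem 1** *Let $K\ge1$ and $0\le\delta\le1/3$. Every $(K,\delta)$-safe value-free method with budget $N\ge1$ has convex error at least*
$$\frac{LR^2}{2048K}\cdot\frac{j}{N^2},\qquad j=\min\{N,\lfloor\log_3(1/\delta)\rfloor\},$$
*where $j=N$ if $\delta=0$.*

**Proof** Let $\gamma=j/(256KN^2)$, and suppose that the convex error is below $\gamma/8$. Cut $(0,1/2)$ into $4N$ open intervals of length $1/(8N)$. Let $S$ be a uniformly random family of $j$ of them, independent of the seed.

Fix the seed and run the method on $H$. Its gradient queries meet at most $N$ intervals. So $S$ avoids all the queries with probability at least
$$\prod_{i=0}^{j-1}\frac{3N-i}{4N-i}\ge(2/3)^j .$$
In that event, by induction on the calls, the runs on $H$ and $H_S$ have the same answers and the same output.

We average over the seed and use (3). It follows that for some fixed $S$, the run on $H_S$ satisfies
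$$\mathbb P(\hat x>1/2)>\tfrac12(2/3)^j\ge3^{-j}\ge\delta .$$
The lower bound in (4) equals $K\gamma$. With $F^*=\min H_S\ge0$, the event $\hat x>1/2$ therefore implies
$$H_S(\hat x)-F^*\ge K\gamma-F^*\ge K(\gamma-F^*)>K\Delta .$$
This contradicts safety. ∎

A deterministic method fails with probability 0 or 1. So a safe deterministic value-free method has convex error $\Omega(LR^2/(KN))$, whatever restart rule or gradient-based test it uses. Even descent in expectation requires a growing amount of randomness.

**Theorem 2** *Suppose that the seed of a value-free method with budget $N$ takes at most $M$ values, and that $\mathbb EF(\hat x)\le F(x_0)$ on every admissible problem. Then its convex error is at least $LR^2/(256(MN+1))$. Hence convex error $O(LR^2/N^2)$ requires $\log_2N-O(1)$ random bits.*

**Proof** Let $\gamma=1/(32(MN+1))$, and suppose that the convex error is below $\gamma/8$. The queries made on $H$ under all seeds cut $(0,1/2)$ into at most $MN+1$ open intervals. Let $S$ consist of all of them. Then the runs on $H$ and $H_S$ agree for every seed. By Cauchy–Schwarz, $\frac14\sum_{I\in S}|I|^2\ge2\gamma$. Now (3) and (4) give $\mathbb EH_S(\hat x)>\gamma>H_S(0)$, a contradiction. ∎

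**Difference from the lower bounds in [3, 4, 5].** Hiding bumps between sample points is a classical argument in numerical integration, and Kunsch and Rudolf [3] use it to find the dependence on the confidence level. Drori and Shamir [4] and Chewi, Bubeck and Salim [5] alter function values while preserving the observed gradients, and [5] shows that values and randomization both help in finding stationary points. Those results concern one task on one function class. Here a requirement on the nonconvex class forces a slower rate on the convex class.

## 3 Randomized APG

Algorithm 1 uses at most three gradients and one proximal mapping per iteration. It contains no test, and all its coefficients can be drawn before the run. The parameter $m$ trades speed for confidence.

---

**Algorithm 1** randomized APG

Choose $0<\alpha\le1/(8L)$ and an integer $m\ge2\cdot10^6$.

**for** $k=0,\dots,m-1$ **do** $x_{k+1}=\operatorname{prox}_{\alpha g}(x_k-\alpha\nabla f(x_k))$.

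Set $u_m=x_m$.

**for** $k=m,m+1,\dots$ **do**

Independently of the past, draw $s_k$ uniformly from $[0,1]$ and then $t_k$ uniformly from $[s_k,1]$. Set
$$\begin{aligned}
p_k&=\tfrac8k(u_k-x_k),\qquad y_k=x_k+s_kp_k,\\
x_{k+1}&=\operatorname{prox}_{\alpha g}(y_k-\alpha\nabla f(x_k)),\\
w_k&=y_k+\alpha\big(\nabla f(x_k+t_kp_k)-\nabla f(x_k)\big),\\
G_k&=(1-s_k)\Big(\frac{y_k-x_{k+1}}\alpha+\nabla f(w_k)-\nabla f(x_k)\Big),\\
u_{k+1}&=u_k-\frac{400\alpha k}{m}\,G_k .
\end{aligned}$$

**end for**

---

### 3.1 One Step

We show that $\langle G_k,p_k\rangle$ bounds $F(x_{k+1})-F(x_k)$ from above, up to an error with controlled exponential moments. No convexity is used.

Fix $x\in\operatorname{dom}g$ and $p\in\mathbb R^n$. Put $a=\nabla f(x)$ and $B=\|p\|^2/\alpha$. For $s\in[0,1]$ define
$$z(s)=\operatorname{prox}_{\alpha g}(x+sp-\alpha a),\qquad d(s)=\frac{x+sp-z(s)}\alpha,$$
$$e(s)=\nabla f(x+sp)-a,\qquad q(s)=\alpha\|d(s)\|^2+\alpha\|e(s)\|^2 .$$
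Let $\Pi$ be the projection onto $[-10B,10B]$. On the triangle $\mathcal T=\{0\le s\le t\le1\}$ define
$$J(s,t)=\langle\nabla f(x+sp+\alpha e(t))-a,\,p\rangle+\Pi\big(\langle d(s),p\rangle\big).$$

**Lemma 1** *For every $t\in[0,1]$,*
$$F(z(t))-F(x)\le\int_0^tJ(s,t)\,ds-\frac{q(t)}{10}.$$

**Proof** We first treat $g$. Let
$$\psi(s)=\min_z\Big\{g(z)-g(x)+\langle a,z-x\rangle+\frac1{2\alpha}\|z-x-sp\|^2\Big\}.$$
The minimum is attained at $z(s)$. The function $\varphi(s)=\psi(s)-s^2B/2$ is finite on $\mathbb R$ and is a minimum of affine functions of $s$. So it is concave and locally Lipschitz, and
$$\varphi'(s)=\langle d(s),p\rangle-sB\quad\text{for almost every }s\in[0,1].$$
Taking $z=x$ shows that $\varphi\le0$.

Let $t_0$ maximize $\varphi$ on $[0,t]$. Then $\varphi'\ge0$ on $(0,t_0)$ and $\varphi'\le0$ on $(t_0,t)$, so
$$\varphi(t)=\varphi(t_0)+\int_{t_0}^t\varphi'\le\int_0^t\min\{\varphi',0\}.$$
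Adding $t^2B/2$ gives
$$\psi(t)\le\int_0^t\min\{\langle d(s),p\rangle,sB\}\,ds\le\int_0^t\Pi\big(\langle d(s),p\rangle\big)\,ds.\tag{5}$$

We next treat $f$. Write $y=x+tp$, and let $z,d,e$ denote the values at $t$. By smoothness at $y$ and at $x$,
$$\begin{aligned}
\int_0^t\langle\nabla f(x+sp+\alpha e)-a,p\rangle\,ds&=f(y+\alpha e)-f(x+\alpha e)-t\langle a,p\rangle\\
&\ge f(y)-f(x)-t\langle a,p\rangle+\alpha(1-\alpha L)\|e\|^2.
\end{aligned}\tag{6}$$
Since $z=y-\alpha d$, we also have
$$f(y)\ge f(z)+\alpha\langle a+e,d\rangle-\tfrac{L\alpha^2}2\|d\|^2,$$
$$\psi(t)=g(z)-g(x)+t\langle a,p\rangle-\alpha\langle a,d\rangle+\tfrac\alpha2\|d\|^2 .$$
Combining these with (5), (6) and $\alpha L\le1/8$ yields
$$\int_0^tJ(s,t)\,ds\ge F(z)-F(x)+\alpha\Big(\tfrac78\|e\|^2+\langle e,d\rangle+\tfrac7{16}\|d\|^2\Big).\tag{7}$$
The last term is at least $q(t)/10$, because $(\frac78-\frac1{10})(\frac7{16}-\frac1{10})>\frac14$. ∎

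Now draw $(s,t)$ as in Algorithm 1 and define
$$G=(1-s)\big(d(s)+\nabla f(x+sp+\alpha e(t))-a\big),$$
$$\omega=(1-s)\alpha\|e(t)\|^2,\qquad\rho=q(s)+\omega,$$
$$Z=F(z(s))-F(x)-\langle G,p\rangle+\frac\rho{40}.\tag{8}$$

**Lemma 2** *We have $\alpha\|G\|^2\le3\rho$, $Z\le12B$ and $\mathbb EZ\le0$. Moreover,*
$$\mathbb E\exp(\lambda Z)\le1\quad\text{whenever }\lambda\ge0\text{ and }\lambda B\le1/2000.$$

**Proof** By smoothness,
$$\|\nabla f(x+sp+\alpha e(t))-a\|\le\|e(s)\|+\|e(t)\|/8.\tag{9}$$
This gives $\alpha\|G\|^2\le3\rho$.

The pair $(s,t)$ has density $1/(1-s)$ on $\mathcal T$, and $s$ is uniform. So for every bounded measurable $\chi$,
$$\mathbb E\big[(1-s)\chi(s,t)\big]=\iint_{\mathcal T}\chi=\mathbb E\int_0^s\chi(\sigma,s)\,d\sigma.\tag{10}$$
Hence
$$W=\int_0^sJ(\sigma,s)\,d\sigma-(1-s)J(s,t)$$
has mean zero.

Since $|\langle d(s),p\rangle|\le10B+q(s)/40$, the projection $\Pi$ moves $\langle d(s),p\rangle$ by at most $q(s)/40$. Thus
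$$(1-s)J(s,t)\le\langle G,p\rangle+q(s)/40 .$$
Put $\hat q=\min\{q,100B\}$ and $Q=\int_0^1\hat q$. Lemma 1 gives
$$Z\le W-\frac{q(s)}{20}+\frac\omega{40}\le Y:=W-\frac{\hat q(s)}{20}+\frac\omega{40}.$$

For every $\sigma\in[0,1]$ we have $\alpha\|e(\sigma)\|^2\le B/64$, and therefore $\alpha\|e(\sigma)\|^2\le\hat q(\sigma)$. So $\omega\le B/64$, and $\mathbb E\omega\le Q$ by (10). It follows that
$$\mathbb EY\le-Q/40 .$$

By (9), we have $|J|\le11B$ and
$$|J(s,t)|\le\sqrt B\Big(2\sqrt{\hat q(s)}+\tfrac18\sqrt{\hat q(t)}\Big).$$
The first bound gives $|W|\le11B$, so $Y\le12B$. The second gives
$$\iint_{\mathcal T}J^2\le5B\iint_{\mathcal T}\big(\hat q(s)+\hat q(t)\big)=5BQ .$$
By Cauchy–Schwarz and (10), each of the two terms of $W$ has second moment at most $5BQ$. Hence $\mathbb EW^2\le20BQ$. Also
$$\mathbb E\Big(\frac{\hat q(s)}{20}-\frac\omega{40}\Big)^2\le\frac{\mathbb E\hat q(s)^2}{400}+\frac{\mathbb E\omega^2}{1600}\le\frac{BQ}2 .$$
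So $\mathbb EY^2\le41BQ$. Finally, $\lambda Y\le1$ and $\exp(v)\le1+v+v^2$ for $v\le1$. Therefore
$$\mathbb E\exp(\lambda Y)\le1-\lambda Q\Big(\frac1{40}-41\lambda B\Big)\le1 .$$
The claims about $Z$ follow from $Z\le Y$. ∎

### 3.2 Convergence

Let $B_k,\rho_k,Z_k$ be the quantities above at $(x,p,s,t)=(x_k,p_k,s_k,t_k)$, and let $d_k=d(s_k)$. For $k<m$ we use $p_k=0$, in which case these quantities do not depend on $(s,t)$. Let $\mathbb E_k$ denote expectation conditional on the draws before iteration $k$. By induction, all the random variables at any fixed iteration are bounded.

Write $D_k=F(x_k)-F^*$, and $r_k=u_k-x_k$ for $k\ge m$. Put
$$\theta_k=\frac8k,\qquad A_k=\frac{50\alpha k^2}m,\qquad\eta=\frac{3200}m\le\frac1{625}.$$
For $k\ge m$ we then have
$$u_{k+1}=u_k-\theta_kA_kG_k,\qquad\theta_k^2A_k=\eta\alpha,\qquad A_kB_k=\eta\|r_k\|^2.\tag{11}$$

**Lemma 3** *For $k\ge m$,*
$$A_kD_{k+1}+\tfrac12\|r_{k+1}\|^2\le A_kD_k+\Big(1+\frac{1-8s_k}k\Big)\tfrac12\|r_k\|^2+A_k\Big(Z_k-\frac{\rho_k}{200}\Big).\tag{12}$$

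**Proof** We omit the index $k$. From $r_{k+1}=r-s\theta r-\theta AG+\alpha d$ and $p=\theta r$,
$$\begin{aligned}
\tfrac12\|r_{k+1}\|^2\le{}&\tfrac12\|r\|^2-(s\theta-s^2\theta^2)\|r\|^2-A\langle G,p\rangle+\alpha\langle d,r\rangle\\
&+2\theta^2A^2\|G\|^2+2\alpha^2\|d\|^2 .
\end{aligned}$$
We have $s\theta-s^2\theta^2\ge4s/k$ and
$$\alpha\langle d,r\rangle\le\frac{\|r\|^2}{2k}+\frac k2\alpha^2\|d\|^2 .$$
By Lemma 2, (11) and $\alpha\le A/(50k)$,
$$2\theta^2A^2\|G\|^2+\Big(\frac k2+2\Big)\alpha^2\|d\|^2\le\Big(6\eta+\frac1{100}+\frac1{25k}\Big)A\rho\le\frac{A\rho}{50}.$$
Substituting $\langle G,p\rangle=D_{k+1}-D_k-Z+\rho/40$ from (8) proves (12). ∎

**Theorem 3** *On every admissible problem, with $f$ and $g$ possibly nonconvex, Algorithm 1 has the following properties.*

1. *$\mathbb EF(x_k)\le F(x_0)$ for all $k$, and $\sum_{k\ge1}\mathbb E\operatorname{dist}(0,\partial F(x_k))^2\le600\Delta/\alpha$.*
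2. *Almost surely, $\{x_k\}$ is bounded and all its accumulation points are critical.*
3. *For every $K>1$,*
$$\mathbb P\Big(\sup_kF(x_k)-F^*>K\Delta\Big)\le K^{-\nu},\qquad\nu=\frac m{2\cdot10^7}.$$

**Proof** Define $\Phi_k=D_k$ for $k<m$, and
$$\Phi_k=D_k+\Big(1+\frac1k\Big)\frac{\|r_k\|^2}{2A_k}\quad\text{for }k\ge m.$$
Then $\Phi_k\ge0$ and $\Phi_0=\Delta$. Divide (12) by $A_k$ and use $A_{k+1}/A_k\ge1+1/(k+1)$. This gives
$$\Phi_{k+1}\le\Phi_k+Z_k-\rho_k/200.\tag{13}$$
For $k<m$, the same inequality follows from (8), $p_k=0$ and $r_m=0$. By Lemma 2, $\Phi_k$ is a supermartingale and
$$\sum_k\mathbb E\rho_k\le200\Delta.\tag{14}$$

(1) We have $\mathbb ED_k\le\mathbb E\Phi_k\le\Delta$. The vector $\xi_k=d_k-\nabla f(x_k)$ satisfies (2) at $z=x_{k+1}$. So
$$\zeta_k=\nabla f(x_{k+1})+\xi_k\in\partial F(x_{k+1}).$$
By smoothness $\|\zeta_k\|\le\frac98\|d_k\|+\|e(s_k)\|$, whence $\alpha\|\zeta_k\|^2\le3\rho_k$. The claim follows from (14).

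(2) Almost surely, $\Phi_k$ is bounded by Proposition 2, and $\zeta_k\to0$ by (14). Consider such a run. Coercivity makes $\{x_k\}$ bounded.

Let $x_{k_j+1}\to\bar x$. Then $\xi_{k_j}\to-\nabla f(\bar x)$, so (2) with $v=\bar x$ gives $\limsup_jg(x_{k_j+1})\le g(\bar x)$. Together with lower semicontinuity, this yields $F(x_{k_j+1})\to F(\bar x)$. By Proposition 1, $0\in\partial F(\bar x)$.

(3) By (11), $B_k\le2\eta\Phi_k$, and this is trivially true for $k<m$. If $\Phi_k=0$, then $Z_k\le12B_k=0$ and so $\Phi_{k+1}=0$. Otherwise $\lambda=\nu/\Phi_k$ satisfies $\lambda B_k\le2\eta\nu<1/2000$. By (13) and Lemma 2,
$$\mathbb E_k\Phi_{k+1}^\nu\le\Phi_k^\nu\,\mathbb E_k\exp(\nu Z_k/\Phi_k)\le\Phi_k^\nu .$$
So $\Phi_k^\nu$ is a nonnegative supermartingale. If $\Delta=0$, it vanishes identically. Otherwise we apply Proposition 2 with $c=(K\Delta)^\nu$. ∎

**Theorem 4** *On a convex problem with minimizer $x^*$, Algorithm 1 with the same parameters satisfies, for all $k\ge1$,*
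$$\mathbb EF(x_k)-F^*\le\frac{\min\{k,m\}}{\alpha k^2}\|x_0-x^*\|^2 .$$

The potential used below is of the kind familiar from [6, 7]. Lemma 2 replaces the usual convexity inequality between consecutive iterates.

**Proof** Let $R=\|x_0-x^*\|$. The first $m$ iterations are proximal gradient steps. They do not increase $F$, and by [6, Lemma 2.3] they satisfy
$$2\alpha D_{k+1}\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2 .$$
Hence
$$D_k\le\frac{R^2}{2\alpha k},\qquad\|x_k-x^*\|\le R\qquad(1\le k\le m).\tag{15}$$

Now let $k\ge m$ and omit the index $k$. We have $G=(1-s)(\xi+\nabla f(w))$ with $\xi\in\partial g(x_{k+1})$. Convexity and smoothness give
$$D_{k+1}\le\langle\xi+\nabla f(w),x_{k+1}-x^*\rangle+\tfrac L2\|x_{k+1}-w\|^2 .$$
Since $w-x_{k+1}=\alpha(d+e(t))$, it follows that
$$\langle G,x_{k+1}-x^*\rangle\ge(1-s)D_{k+1}-\rho/8 .$$
By (8) and $sZ\le12B$,
$$(1-s)D_{k+1}\ge(1-s)D_k+Z-12B+(1-s)\langle G,p\rangle-\rho/40 .$$
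Furthermore, $u-x_{k+1}=r-sp+\alpha d$, and Lemma 2 gives
$$|(1-2s)\langle G,p\rangle|\le B+\tfrac34\rho,\qquad\alpha|\langle G,d\rangle|\le\sqrt3\,\rho .$$
These estimates combine to
$$\langle G,u-x^*\rangle\ge\langle G,r\rangle+(1-s)D_k+Z-13B-3\rho.\tag{16}$$

We expand $\|u_{k+1}-x^*\|^2$ using (11), and then apply (16), (8) and $\alpha\|G\|^2\le3\rho$. This gives
$$\begin{aligned}
AD_{k+1}+\tfrac12\|u_{k+1}-x^*\|^2\le{}&A\big(1-\theta(1-s)\big)D_k+\tfrac12\|u-x^*\|^2+A(1-\theta)Z\\
&+13\theta AB-A\rho\big(\tfrac1{40}-3\theta-\tfrac32\eta\big).
\end{aligned}\tag{17}$$
The last bracket is positive. By (11),
$$13\theta AB=\frac{104\eta}{k}\|r\|^2\le\frac{\|r\|^2}{2k}.$$

Define
$$\Psi_k=2A_{k-1}D_k+\tfrac12\|r_k\|^2+\tfrac12\|u_k-x^*\|^2 .$$
Add (12) and (17), and use $\mathbb E_ks=1/2$ and $\mathbb E_kZ\le0$. We obtain
$$\mathbb E_k\Psi_{k+1}\le\Big(1-\frac2k\Big)\Big(2A_kD_k+\tfrac12\|r_k\|^2\Big)+\tfrac12\|u_k-x^*\|^2\le\Psi_k,$$
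because $(1-2/k)A_k\le A_{k-1}$. By (15), $\Psi_m\le51R^2$. So for $k>m$,
$$\mathbb ED_k\le\frac{51\,mR^2}{100\,\alpha(k-1)^2}\le\frac{mR^2}{\alpha k^2}.$$
Together with (15), this proves the theorem. ∎

**Difference from the methods in [8–12].** The method of Ghadimi and Lan [8] uses no function values. However, its common stepsize policy for convex and nonconvex problems requires a convex $g$ with a bounded proximal mapping. Ghadimi, Lan and Zhang [9] remove the boundedness assumption by comparing objective values. The variants of [1] in [10, 11] save the second proximal step but keep a comparison. The inertial method in [12] allows nonconvex $g$ without comparisons, but it restricts the momentum and has no $O(1/k^2)$ guarantee. Theorem 1 shows that no deterministic value-free variant of these methods can be both safe and accelerated.

**Difference from the methods in [13–16].** Sampling a gradient at a random point of a segment, so that it estimates a difference of values without bias, is used in [13, 14]. Random extrapolation lengths appear in the continuized acceleration of Even et al. [15], which Hermant et al. [16] analyze on smooth nonconvex problems without safeguards. Identity (10) is a version of this idea.

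To our knowledge, these works neither treat a nonconvex proximal term nor give the optimal dependence on $\delta$. We use two further ingredients for this.

- The shift from $y_k$ to $w_k$ produces the term $\frac78\|e\|^2$ in (7). Without it, the quadratic form that couples $f$ and $g$ would be indefinite.
- The truncation in (5) gives exponential moments even though the proximal mapping may be discontinuous.

## 4 The Optimal Rate

**Corollary 1** *Fix $K>1$. For $N\ge4$ and $0\le\delta\le1/3$, the infimum of the convex error over all $(K,\delta)$-safe value-free methods with budget $N$ is*
$$\Theta\left(\frac{LR^2\min\{N,\ln(1/\delta)\}}{N^2}\right),$$
*where the constants depend only on $K$, and $\ln(1/0)=\infty$.*

**Proof** The lower bound is Theorem 1. For $\delta>0$, run $\lfloor N/4\rfloor$ iterations of Algorithm 1 with $\alpha=1/(8L)$ and
$$m=\max\left\{2\cdot10^6,\ \left\lceil2\cdot10^7\,\frac{\ln(1/\delta)}{\ln K}\right\rceil\right\}.$$
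Theorem 3 gives safety, and Theorem 4 gives the error bound. For $\delta=0$, use proximal gradient steps throughout. They never increase $F$, by Lemma 1 with $p=0$, and they satisfy (15). ∎

Table 1 summarizes the result. Removing objective values multiplies the convex rate of [1] by a factor of order $\min\{N,\ln(1/\delta)\}$. Since Algorithm 1 has no tests, adapting the coefficients to the oracle's answers can gain only a constant factor.

**Table 1:** Convex error of $(2,\delta)$-safe methods, in units of $LR^2$.

| Methods | Evaluate $F$ | Failure probability $\delta$ | Convex error |
|---|---|---|---|
| monotone APG [1] | yes | $0$ | $O(1/N^2)$ |
| best deterministic | no | $0$ | $\Theta(1/N)$ |
| best randomized | no | $0\le\delta\le\exp(-N)$ | $\Theta(1/N)$ |
| best randomized | no | $\exp(-N)\le\delta\le1/3$ | $\Theta(\ln(1/\delta)/N^2)$ |

The results have the following limits.

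- The lower bounds concern control of the objective value. They do not apply to a method that is only required to have critical accumulation points.
- For $K=1$, Theorem 1 holds and Algorithm 1 descends in expectation, but we do not prove a matching upper bound for every $\delta$.
- We do not prove the KL rates of [1] for Algorithm 1.
- The constants were chosen for short proofs, and we make no claim about practical speed.

## References

[1] H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. NIPS, 2015, with supplementary material.

[2] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[3] R. J. Kunsch and D. Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. *Adv. Comput. Math.*, 2019.

[4] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020. arXiv:1910.01845.

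[5] S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.

[6] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[7] W. Su, S. Boyd and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *JMLR*, 2016.

[8] S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Program.*, 2016. arXiv:1310.3787.

[9] S. Ghadimi, G. Lan and H. Zhang. Generalized uniformly optimal methods for nonlinear programming. arXiv:1508.07384.

[10] Q. Yao, J. T. Kwok, F. Gao, W. Chen and T.-Y. Liu. Efficient inexact proximal gradient algorithm for nonconvex problems. arXiv:1612.09069.

[11] Q. Li, Y. Zhou, Y. Liang and P. K. Varshney. Convergence analysis of proximal gradient with momentum for nonconvex optimization. ICML, 2017. arXiv:1705.04925.

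[12] R. I. Boţ, E. R. Csetnek and S. C. László. An inertial forward–backward algorithm for the minimization of the sum of two nonconvex functions. *EURO J. Comput. Optim.*, 2016.

[13] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[14] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[15] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié and A. Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. NeurIPS, 2021.

[16] J. Hermant et al. Preprints on continuized Nesterov momentum for smooth nonconvex optimization. arXiv, 2025–2026.
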